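\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=26mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\ind}{\mathbf 1}
\newcommand{\past}{E^{-}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\cF}{\mathcal F}
\newcommand{\dd}{\mathrm d}
\newcommand{\clip}{\operatorname{clip}_{[0,1]}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\title{A short proof of concentration for chains with infinite memory}
\author{Claude}
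\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Alquier and Doukhan recently proved a bounded-differences inequality for stationary chains with infinite memory under a Wasserstein contraction condition. We give a short proof of this inequality, with the same assumptions and constants. We integrate out one observation at a time, and exhibit a weighted sum of squared Lipschitz constants whose decrease pays for each use of Hoeffding's lemma. Checking the decrease takes only the Cauchy--Schwarz inequality for two terms. No coupling of trajectories is needed. We also prove the estimation bounds that make the inequality empirical. In the continuous case, the argument is much shorter than the original one and gives a smaller error.
\end{abstract}

\section{Introduction}\label{sec:intro}
Consider a function of $n$ observations, none of which has much influence on its value. If the observations are independent, the function is close to its mean with high probability \citep{McDiarmid1989}. The reason is elementary: integrating out the last variable costs one application of Hoeffding's lemma, and does not increase the influence of the other variables.

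With dependent observations, the second part of this argument fails. The variable that is integrated out hands a fraction $\delta_j$ of its influence to the variable $j$ steps before it. \citet[Theorem~3.1]{AD} show that McDiarmid's inequality survives, with a radius divided by $\Delta$, as soon as
\[
 \Delta:=1-\sum_{j\ge1}\delta_j>0.
\]
They couple two futures of the chain through a measurable selection of optimal couplings. They then bound the distance between these futures by a renewal sequence, expand that sequence in convolution powers, and apply Young's inequality. A second coupling and a second recursion dispose of the remote past.

The purpose of this note is to replace these steps by a computation on a single transition. Let $a_1,a_2,\ldots$ be the Lipschitz constants of a function of the past, starting from the most recent coordinate. One integration turns them into $a'_j=a_{j+1}+\delta_ja_1$, and costs a multiple of $a_1^2$ in Hoeffding's lemma. Our main observation is that
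\[
 V(a)=\sum_{j\ge1}\frac{a_j^2}{1-\delta_1-\dots-\delta_{j-1}}
 \qquad\text{satisfies}\qquad V(a')\le V(a)-\Delta a_1^2 .
\]
The costs therefore telescope. The remote past is handled by the companion identity $\sum_ja'_j=\sum_ja_j-\Delta a_1$.

Alquier and Doukhan go on to estimate $\Delta$, so that the radius can be computed from the data. We prove their two estimation theorems too, so that the empirical inequality is obtained without using any result of their paper.

\subsection{Related works}
On countable alphabets, the inequality is due to \citet{CGT}, who combine martingales with maximal couplings. For a finite sequence and equal Lipschitz constants, it appears in \citet[Corollary~2.6]{DGW} and \citet[Theorem~3.1]{BB}. Both use the coupling method of \citet{Marton}, and Blower and Bolley remark that an induction on the dimension is also possible. \citet[Theorem~4.2]{KR} give a general bound in terms of Wasserstein matrices for the conditional laws of the whole future; in an application, these matrices remain to be constructed and bounded.

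Two parts of our argument are classical. Iterating a one-step exponential bound through the transition operator is how \citet[Proposition~2.10]{DGW} treat the invariant law of a Markov chain, where a single Lipschitz constant decays geometrically. The rule $a\mapsto a'$ is the basic estimate in the method of \citet{Dobrushin}, adapted to chains with infinite memory by \citet{FM}. What we add is the function $V$, which takes the place of geometric decay. It is a storage function in the sense of \citet{Willems}; we have not seen it used for this problem.

For the estimation of $\Delta$, the estimators, their tuning and the safety factor all come from \citet{AD}. So do the treatment of transition frequencies in the discrete case and the derivation of the two corollaries. In the continuous case we depart from their proof in two ways. We center the kernel estimators at averages of conditional densities, in the spirit of \citet{WHH}. We also obtain uniformity by Fourier inversion, following \citet{Parzen} and \citet{Bierens}, rather than by a grid.

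Section~\ref{sec:setting} fixes the notation and Section~\ref{sec:concentration} states the main theorem. Sections~\ref{sec:discrete} and~\ref{sec:continuous} state the estimation bounds. The proofs are collected in Section~\ref{sec:proofs}. That of the main theorem, in Section~\ref{sec:mainproof}, can be read right after its statement.

\section{Setting and notation}\label{sec:setting}
Let $(X_t)_{t\in\ZZ}$ be a stationary process in a Polish metric space $(E,\rho)$, and let $\cF_t=\sigma(X_s:s\le t)$. A past is a sequence $u=(u_{-1},u_{-2},\ldots)$ of points of $E$, and $\past$ is the set of pasts. Juxtaposition denotes concatenation, so that $xu=(x,u_{-1},u_{-2},\ldots)$. Put $Z_t=(X_{t-1},X_{t-2},\ldots)$. We are given a probability kernel $u\mapsto P_u$ such that $P_{Z_t}$ is the law of $X_t$ given $\cF_{t-1}$.

The Wasserstein distance $W(Q,Q')$ is the infimum of $\EE\rho(Y,Y')$ over all pairs with $Y\sim Q$ and $Y'\sim Q'$. In particular, the integrals of a $c$-Lipschitz function under $Q$ and $Q'$ differ by at most $c\,W(Q,Q')$.

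\begin{assumption}\label{ass:bounded}
The diameter $\Delta_E$ of $(E,\rho)$ is finite.
\end{assumption}
\begin{assumption}\label{ass:contract}
For some numbers $\delta_j\ge0$ with $\Delta:=1-\sum_{j\ge1}\delta_j>0$,
\begin{equation}\label{eq:contract}
 W(P_u,P_v)\le\sum_{j\ge1}\delta_j\,\rho(u_{-j},v_{-j})\qquad(u,v\in\past).
\end{equation}
\end{assumption}
We put $w_j=1-\sum_{l<j}\delta_l$, so that
\begin{equation}\label{eq:weights}
 w_1=1,\qquad w_j=w_{j+1}+\delta_j,\qquad w_j\ge\Delta .
\end{equation}
Hoeffding's lemma \citep{Hoeffding} states that $\EE e^{Y}\le e^{\EE Y+b^2/8}$ whenever $Y$ takes its values in an interval of length $b$. We write $\clip(y)$ for the point of $[0,1]$ nearest to $y$. An upper bound with a zero denominator is read as $+\infty$.

\section{Concentration inequality and objective}\label{sec:concentration}
\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{ass:bounded} and~\ref{ass:contract} hold. Let $F:E^n\to\RR$ be $c_j$-Lipschitz in its $j$th argument for $1\le j\le n$, and put $F_n=F(X_1,\ldots,X_n)$. For every $s\in\RR$,
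\begin{equation}\label{eq:mgf}
 \log\EE e^{s(F_n-\EE F_n)}
 \le\frac{s^2\Delta_E^2}{8\Delta}\sum_{j=1}^n\frac{c_j^2}{w_{n+1-j}}
 \le\frac{s^2\Delta_E^2}{8\Delta^2}\sum_{j=1}^nc_j^2 .
\end{equation}
Consequently, for every $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{eq:oracle}
 |F_n-\EE F_n|\le\frac{\Delta_E}{\Delta}\sqrt{\frac12\sum_{j=1}^nc_j^2\log\frac2\delta}.
\end{equation}
\end{theorem}
This is Theorem~3.1 of \citet{AD}, with the middle term of \eqref{eq:mgf} added.

To make \eqref{eq:oracle} empirical, it suffices to have an estimator $\widetilde\Delta_n\in[0,1]$ such that, for all $\varepsilon,q>0$,
\begin{equation}\label{eq:accuracy}
 \PP(|\widetilde\Delta_n-\Delta|>\varepsilon)\le n^{-q}\qquad\text{for all large }n.
\end{equation}
Indeed, fix $\kappa>0$ and take $\varepsilon=\kappa\Delta$. For large $n$, we have $\widetilde\Delta_n/(1+\kappa)\le\Delta$ outside an event of probability at most $n^{-q}$. Hence
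\begin{equation}\label{eq:empirical}
 \PP\left(|F_n-\EE F_n|\le\frac{(1+\kappa)\Delta_E}{\widetilde\Delta_n}
 \sqrt{\frac12\sum_{j=1}^nc_j^2\log\frac2\delta}\right)\ge1-\delta-n^{-q}.
\end{equation}
By Borel--Cantelli, \eqref{eq:accuracy} also gives $\widetilde\Delta_n\to\Delta$ almost surely, so this radius is asymptotic to $1+\kappa$ times that of \eqref{eq:oracle}.

The next two sections supply such estimators. In both, $1\le K\le n/2$ is a memory length, $m=n-K$, $U_i=(X_{i-1},\ldots,X_{i-K})$, and sums over $i$ run from $K+1$ to $n$.

\section{The discrete case}\label{sec:discrete}
\subsection{Assumptions and estimator}
Let $E$ have $M$ elements, with $\rho(x,y)=\ind_{\{x\ne y\}}$, so that $W$ is the total variation distance. Let $\delta_j$ be the supremum of $\norm{P_u-P_v}_{\TV}$ over pasts that differ only at lag $j$, and put $T_K=\sum_{j>K}\delta_j$. Suppose that $u\mapsto P_u$ is continuous and that $\sum_j\delta_j<1$. Changing the coordinates one by one and passing to the limit then yields \eqref{eq:contract}. Put $\pi_*=\inf_{x,u}P_u(\{x\})$.

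For $u\in E^K$, let $C_n(u)=\sum_i\ind_{\{U_i=u\}}$. Let $\widehat P_u$ be the empirical law of the $X_i$ for which $U_i=u$, or any fixed law if there is none. Let $\widehat\delta_j$ be the maximum of $\|\widehat P_u-\widehat P_v\|_{\TV}$ over $u,v\in E^K$ that differ only at lag $j$. The estimator is
\[
 \widetilde\Delta_{n,K}=\clip\Bigl(1-\sum_{j\le K}\widehat\delta_j\Bigr).
\]

\subsection{Error bound and empirical concentration}
The following statement contains Theorem~4.1 of \citet{AD}.
\begin{theorem}\label{thm:discrete}
Let $\eta\in(0,1)$, $\Lambda=\log(2^{M+1}M^Km/\eta)$ and $r=\max_{u\in E^K}\sqrt{\Lambda/(2C_n(u))}$. With probability at least $1-\eta$,
\[
 |\widetilde\Delta_{n,K}-\Delta|\le2Kr+(2K+1)T_K .
\]
If $\pi_*>0$, then $r\le\sqrt{\Lambda/(m\pi_*^K)}$ with probability at least $1-M^Ke^{-m\pi_*^K/(8K)}$.
\end{theorem}
\begin{corollary}\label{cor:discrete}
Suppose that $\pi_*>0$ and $KT_K\to0$. If $K_n\to\infty$ and $K_n=o(\log n)$, then $\widetilde\Delta_{n,K_n}$ satisfies \eqref{eq:accuracy}, and hence \eqref{eq:empirical}.
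\end{corollary}

\section{The continuous case}\label{sec:continuous}
\subsection{Assumptions and estimator}
Let $E=[0,1]^d$ with the Euclidean norm, and let $P_u$ have a Lebesgue density $p(\cdot\mid u)$. Write $\nabla_j$ for the gradient in $u_{-j}$ and $\nabla_0$ for the gradient in $x$. Put
\[
 L_j=\sup_{x,u}\norm{\nabla_jp(x\mid u)}\quad(j\ge0),\qquad
 L=\sum_{j\ge1}L_j,\qquad T_K^L=\sum_{j>K}L_j .
\]
\begin{assumption}\label{ass:continuous}
We have $L<\pi$, and $p\ge\alpha$ for some $\alpha>0$. The functions $p$ and $\nabla_jp$, $j\ge1$, are continuous on $E\times\past$. As a function of any finite set of scalar coordinates, $p$ is $C^2$ up to the boundary. A single constant $H$ bounds all its partial derivatives of orders one and two in absolute value.
\end{assumption}
By the mean value inequality and continuity,
\begin{equation}\label{eq:densitylip}
 |p(x\mid u)-p(x\mid v)|\le\sum_{j\ge1}L_j\norm{u_{-j}-v_{-j}} .
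\end{equation}
The quantity to estimate is $\Delta_L=1-L/\pi$. Let $\omega_{j,K}$ be the supremum of $\norm{\nabla_jp(x\mid u)-\nabla_jp(x\mid v)}$ over $x\in E$ and over pasts that agree at lags $1,\ldots,K$. Put
\[
 b_{j,K}=\omega_{j,K}+\frac{\sqrt d\,(L_0+L)}{\alpha}\,T_K^L,
 \qquad B_K=T_K^L+\sum_{j=1}^Kb_{j,K}.
\]

Let $k\in C^2(\RR)$ be a probability density vanishing outside $[-1,1]$. For a vector $v$ of any length, write $\mathcal K(v)=\prod_lk(v_l)$. With $D=d(K+1)$, $W_i=(X_i,U_i)$ and $z=(x,u)\in[0,1]^D$, define
\begin{gather*}
 \widehat f(z)=\frac1{mh^D}\sum_i\mathcal K\Bigl(\frac{W_i-z}h\Bigr),\qquad
 \widehat g(z)=\frac1{mh^{dK}}\sum_i\mathcal K\Bigl(\frac{U_i-u}h\Bigr),\\
 \widehat D_j=\frac{\nabla_j\widehat f}{\max(\widehat g,1/n)}
 -\frac{\widehat f\,\nabla_j\widehat g}{\max(\widehat g,1/n)^2}.
\end{gather*}
Let $\widehat L_j$ be the supremum of $\|\widehat D_j\|$ on $I=[h,1-h]^D$. The estimator is
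\[
 \widetilde\Delta^L_{n,K,h}=\clip\Bigl(1-\frac1\pi\sum_{j=1}^K\widehat L_j\Bigr).
\]

\subsection{Error bound and empirical concentration}
\begin{theorem}\label{thm:continuous}
Under Assumption~\ref{ass:continuous}, there is a constant $C$, depending only on $P$, $d$ and $k$, with the following property. For $n\ge2K+2$, $0<h\le1/4$ and $\eta\in(0,1)$, with probability at least $1-\eta$,
\[
 |\widetilde\Delta^L_{n,K,h}-\Delta_L|\le
 C^{K+1}\left[h+h^{-(D+1)}\sqrt{\frac{\log(4/\eta)}n}\right]+\frac{B_K}\pi .
\]
\end{theorem}
This implies Theorem~5.2 of \citet{AD}. Their bound has $h^{-(D+2)}$ in place of $h^{-(D+1)}$, and $(D+1)^2\log\frac{e(n+1)}{\eta h}$ in place of $\log(4/\eta)$. It also has a factor $2$ in the second term of $b_{j,K}$.

\begin{corollary}\label{cor:continuous}
Under Assumption~\ref{ass:continuous}, \eqref{eq:contract} holds with $\delta_j=L_j/\pi$, so that $\Delta=\Delta_L$. Suppose also that $KT_K^L\to0$, and for large $n$ take
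\[
 K_n=\lfloor(\log(n+e))^{1/3}\rfloor,\qquad h_n=(n+e)^{-1/[4(d(K_n+1)+3)]}.
\]
Then $\widetilde\Delta^L_{n,K_n,h_n}$ satisfies \eqref{eq:accuracy}, and hence \eqref{eq:empirical}.
\end{corollary}

\section{Conclusion}
Under summable contraction, infinite memory can be handled one observation at a time, as in the independent case, provided that the squared Lipschitz constants are weighted by $1/w_j$. The estimation of the margin turns out to be a separate matter: the proofs of Theorems~\ref{thm:discrete} and~\ref{thm:continuous} do not call on Theorem~\ref{thm:main}. As in \citet{AD}, the sample size from which \eqref{eq:empirical} holds depends on the unknown process.

\section{Proofs}\label{sec:proofs}
\subsection{Proof of Section~\ref{sec:concentration} (the main theorem)}\label{sec:mainproof}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $a=(a_j)_{j\ge1}$ be nonnegative with $|a|:=\sum_ja_j<\infty$. Call $f:\past\to\RR$ \emph{$a$-Lipschitz} if $|f(u)-f(v)|\le\sum_ja_j\rho(u_{-j},v_{-j})$ for all $u,v$. Such a function is continuous, and any two of its values differ by at most $\Delta_E|a|$. Put $Pf(u)=\int f(xu)\,P_u(\dd x)$ and let $\mu$ be the law of $Z_t$. By stationarity, $\mu(Pf)=\mu(f)$ for every bounded measurable $f$.

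\medskip\noindent\textit{Step 1: integrating out.}
Let $f$ be $a$-Lipschitz. Each map $x\mapsto f(xv)$ is $a_1$-Lipschitz, so
\[
 |Pf(u)-Pf(v)|\le\int|f(xu)-f(xv)|\,P_u(\dd x)+a_1W(P_u,P_v).
\]
By \eqref{eq:contract}, $Pf$ is therefore $a'$-Lipschitz, with $a'_j=a_{j+1}+\delta_ja_1$. Thus $P^tf$ is $a^{(t)}$-Lipschitz, where $a^{(0)}=a$ and $a^{(t+1)}=(a^{(t)})'$.

Hoeffding's lemma gives $P(e^f)\le e^{Pf+\Delta_E^2a_1^2/8}$, hence $\mu(e^f)\le e^{\Delta_E^2a_1^2/8}\mu(e^{Pf})$. Apply this to $f,Pf,\ldots,P^{N-1}f$, and then use $P^Nf\le\mu(f)+\Delta_E|a^{(N)}|$:
\begin{equation}\label{eq:iterate}
 \log\mu\bigl(e^{f-\mu(f)}\bigr)\le
 \frac{\Delta_E^2}8\sum_{t=0}^{N-1}\bigl(a^{(t)}_1\bigr)^2+\Delta_E|a^{(N)}| .
\end{equation}

\medskip\noindent\textit{Step 2: telescoping.}
Put $V(a)=\sum_ja_j^2/w_j<\infty$. By \eqref{eq:weights} and the Cauchy--Schwarz inequality for two terms,
\[
 V(a')=\sum_{j\ge1}\frac{(a_{j+1}+\delta_ja_1)^2}{w_{j+1}+\delta_j}
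 \le\sum_{j\ge1}\Bigl(\frac{a_{j+1}^2}{w_{j+1}}+\delta_ja_1^2\Bigr)
 =V(a)-\Delta a_1^2 .
\]
So the sum in \eqref{eq:iterate} is at most $V(a)/\Delta$. Likewise $|a'|=|a|-\Delta a_1$, so $\sum_ta_1^{(t)}$ converges. Since $a_{j+1}\le a'_j$, we have $a_j^{(N)}\le a_1^{(N+j-1)}$, and thus $|a^{(N)}|\le\sum_{t\ge N}a_1^{(t)}\to0$. Letting $N\to\infty$ in \eqref{eq:iterate} gives
\[
 \log\mu\bigl(e^{f-\mu(f)}\bigr)\le\frac{\Delta_E^2\,V(a)}{8\Delta}.
\]

Take $f(u)=sF(u_{-n},\ldots,u_{-1})$, with $a_j=|s|c_{n+1-j}$ for $j\le n$ and $a_j=0$ for $j>n$. As $f(Z_{n+1})=sF_n$ and $w_j\ge\Delta$, this proves \eqref{eq:mgf}. Finally, let $v=\Delta_E^2\Delta^{-2}\sum_jc_j^2$. If $v=0$, then $F$ is constant. Otherwise, Markov's inequality with $s=\pm4y/v$ gives $\PP(|F_n-\EE F_n|>y)\le2e^{-2y^2/v}$ for $y>0$, which is \eqref{eq:oracle}.
\end{proof}

\subsection{Proofs of Section~\ref{sec:discrete} (the discrete case)}
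Both estimation theorems use the following form of a splitting argument of \citet[Section~5]{Hoeffding}.
\begin{lemma}\label{lem:gap}
Let $Y_{K+1},\ldots,Y_n$ be bounded and adapted to a filtration $(\mathcal G_i)_{i\in\ZZ}$. Suppose that $\EE[e^{Y_i}\mid\mathcal G_{i-\ell}]\le e^\gamma$ for all $i$, where $\ell\ge1$ is an integer and $\gamma\in\RR$. Then $\EE\exp(\ell^{-1}\sum_iY_i)\le e^{m\gamma/\ell}$.
\end{lemma}
\begin{proof}
For $1\le l\le\ell$, let $S_l$ be the sum of $Y_i-\gamma$ over $i\equiv l\pmod\ell$. Successive conditioning gives $\EE e^{S_l}\le1$. By convexity, $\exp(\ell^{-1}\sum_lS_l)\le\ell^{-1}\sum_le^{S_l}$. Take expectations.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:discrete}]
Fix $u\in E^K$, $A\subseteq E$ and $c\in\{1,\ldots,m\}$. Put
\[
 S=\sum_i\ind_{\{U_i=u\}}\bigl[\ind_A(X_i)-P_{Z_i}(A)\bigr].
\]
Hoeffding's lemma and Lemma~\ref{lem:gap}, with $\ell=1$ and $\gamma=0$, give $\EE e^{\lambda S-\lambda^2C_n(u)/8}\le1$. The choice $\lambda=\sqrt{8\Lambda/c}$ yields $\PP(C_n(u)=c,\ S>\sqrt{c\Lambda/2})\le e^{-\Lambda}$. With probability at least $1-\eta$, none of these $2^MM^Km$ events occurs.

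Suppose that none occurs, and that $r<\infty$. Then each $\widehat P_u$ is within $r$, in total variation, of the average of the $P_{Z_i}$ over $\{i:U_i=u\}$. By \eqref{eq:contract}, it is within $r+T_K$ of $P_{u\zeta}$ for every $\zeta\in\past$. Hence $|\widehat\delta_j-\delta_j|\le2(r+T_K)$ for $j\le K$. Sum over $j$ and add $T_K$ for the remaining lags. Clipping cannot increase the error, so the first claim follows.

For the second claim, note that $\PP(U_i=u\mid\cF_{i-K-1})\ge\pi_*^K$ and $1-e^{-1}\ge5/8$. So Lemma~\ref{lem:gap} applies to $Y_i=-\ind_{\{U_i=u\}}$, with $\mathcal G_i=\cF_{i-1}$, $\ell=K$ and $\gamma=-5\pi_*^K/8$. It gives
\[
 \PP\bigl(C_n(u)<m\pi_*^K/2\bigr)\le e^{m\pi_*^K/(2K)}\,\EE e^{-C_n(u)/K}\le e^{-m\pi_*^K/(8K)}.
\]
A union bound over $u$ ends the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:discrete}]
Take $\eta=n^{-q}/2$. Each of $K_n$, $\Lambda$, $M^{K_n}$ and $\pi_*^{-K_n}$ is $n^{o(1)}$. The error is thus at most $n^{-1/2+o(1)}+3K_nT_{K_n}\to0$, outside an event of probability at most $\eta+\exp(-n^{1-o(1)})$.
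\end{proof}

\subsection{Proofs of Section~\ref{sec:continuous} (the continuous case)}
We write $A\lesssim B$ when $A\le C^{K+1}B$ for a constant $C$ that depends only on $P$, $d$ and $k$. This notation absorbs fixed powers of $K$, of $D$ and of $\alpha^{-K}$. Put $\tau=h+h^{-(D+1)}\sqrt{\log(4/\eta)/n}$.

\begin{proof}[Proof of Theorem~\ref{thm:continuous}]
\textit{Step 1: centering.}
Put $\zeta_i=Z_{i-K}$ and, for $(x,u)\in E\times E^K$,
\[
 p_i(x,u)=p(x\mid u\zeta_i),\qquad
 G_i(u)=\prod_{l=1}^Kp(u_{-l}\mid u_{-l-1},\ldots,u_{-K},\zeta_i).
\]
Given $\cF_{i-K-1}$, the block $W_i$ has density $p_iG_i$. We will compare $\widehat f$ and $\widehat g$ with the random functions
\[
 f=\frac1m\sum_ip_iG_i,\qquad g=\frac1m\sum_iG_i=\int_E f\,\dd x,
\]
both viewed on $[0,1]^D$. We have $g\ge\alpha^K$. By the product rule, $f$, $g$ and their partial derivatives of orders one and two are $\lesssim1$ in absolute value. By the quotient rule, for $1\le j\le K$,
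\[
 \nabla_j\frac fg=\sum_i\frac{G_i}{mg}
 \Bigl[\nabla_jp_i+\Bigl(p_i-\frac fg\Bigr)\nabla_j\log G_i\Bigr].
\]
The weights $G_i/(mg)$ are positive and sum to one, and $f/g$ is the corresponding average of the $p_i$. Hence $|p_i-f/g|\le\sqrt d\,T_K^L$ by \eqref{eq:densitylip}. Moreover $\norm{\nabla_j\log G_i}\le(L_0+\dots+L_{j-1})/\alpha$. Therefore, for all $(x,u)$ and all $\zeta\in\past$,
\begin{equation}\label{eq:memory}
 \norm{\nabla_j(f/g)(x,u)-\nabla_jp(x\mid u\zeta)}\le b_{j,K}.
\end{equation}

\medskip\noindent\textit{Step 2: fluctuations.}
Consider the random signed measure $\nu(\psi)=m^{-1}\sum_i\psi(W_i)-\int\psi f$. Let $\lambda>0$, and let $\psi$ be real with $|\psi|\le1$. By Hoeffding's lemma, Lemma~\ref{lem:gap} applies with $\mathcal G_i=\cF_i$ and
\[
 \ell=K+1,\qquad Y_i=\frac{\ell\lambda}m\Bigl[\psi(W_i)-\int\psi\,p_iG_i\Bigr],
 \qquad\gamma=\frac{\ell^2\lambda^2}{2m^2}.
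\]
As $m\ge n/2$, it gives $\EE e^{\lambda\nu(\psi)}\le e^{(K+1)\lambda^2/n}$. If $\psi$ is complex with $|\psi|\le1$, then $|\nu(\psi)|/2$ is at most the largest of $\pm\nu(\operatorname{Re}\psi)$ and $\pm\nu(\operatorname{Im}\psi)$. Thus
\begin{equation}\label{eq:complex}
 \EE e^{\lambda|\nu(\psi)|/2}\le4e^{(K+1)\lambda^2/n}.
\end{equation}

The functions $k$ and $k'$ are $C^1$ with compact support, so their Fourier transforms are integrable, by Plancherel and Cauchy--Schwarz. Each $\phi\in\{1,k,k'\}$ can thus be written $\phi(y)=\int e^{\mathrm i\xi y}\sigma_\phi(\dd\xi)$ for a finite complex measure $\sigma_\phi$; for $\phi=1$ it is the Dirac mass at $0$. Write $|\sigma_1|+|\sigma_k|+|\sigma_{k'}|=A\sigma$, where $\sigma$ is a probability measure and $A$ depends only on $k$. By Fubini's theorem, all the functions
\begin{equation}\label{eq:products}
 \psi(y)=\prod_{l=1}^D\phi_l\Bigl(\frac{y_l-z_l}h\Bigr),
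 \qquad z\in\RR^D,\quad\phi_l\in\{1,k,k'\},
\end{equation}
satisfy the same bound:
\[
 |\nu(\psi)|\le A^D\,\Xi,\qquad
 \Xi:=\int\bigl|\nu\bigl(e^{\mathrm i\langle\xi,\cdot\rangle/h}\bigr)\bigr|\,\sigma^{\otimes D}(\dd\xi).
\]
By Jensen's inequality, \eqref{eq:complex} holds with $\Xi$ in place of $|\nu(\psi)|$. Markov's inequality, optimized in $\lambda$, then shows that
\[
 \Xi\le4\sqrt{(K+1)\log(4/\eta)/n}
\]
with probability at least $1-\eta$. We work on this event from now on.

\medskip\noindent\textit{Step 3: the ratio.}
Let $\varphi$ be $f$, $g$ or one of their first partial derivatives, and let $\widehat\varphi$ be obtained in the same way from $\widehat f$ or $\widehat g$. For $z\in I$, we have $\widehat\varphi(z)=\theta\,m^{-1}\sum_i\psi(W_i)$, where $\psi$ is of the form \eqref{eq:products} and $|\theta|\le h^{-(D+1)}$. A change of variables in $\theta\int\psi f$, with an integration by parts when $\varphi$ is a derivative, gives
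\[
 \widehat\varphi(z)=\theta\,\nu(\psi)+\int_{[-1,1]^D}\mathcal K(v)\,\varphi(z+hv)\,\dd v .
\]
By the derivative bounds of Step~1, the last integral differs from $\varphi(z)$ by $\lesssim h$. Hence $|\widehat\varphi-\varphi|\le C_1^{K+1}\tau$ on $I$ for all these $\varphi$, with a constant $C_1\ge1$.

If $C_1^{K+1}\tau>\alpha^K/2$, then $|\widetilde\Delta^L_{n,K,h}-\Delta_L|\le1\lesssim\tau$ and we are done. Otherwise $\widehat g\ge\alpha^K/2\ge\tau\ge1/n$ on $I$, so $\widehat D_j=\nabla_j(\widehat f/\widehat g)$ there. A partial derivative of $f/g$ is the value of the function $y_3/y_2-y_1y_4/y_2^2$ at $y=(f,g,\partial f,\partial g)$. On the segment from this point to $(\widehat f,\widehat g,\partial\widehat f,\partial\widehat g)$, we have $y_2\ge\alpha^K/2$ and $\norm y\lesssim1$, so the gradient of that function has norm $\lesssim1$. Thus $\|\widehat D_j-\nabla_j(f/g)\|\lesssim\tau$ on $I$.

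Finally, restricting $(x,u)$ to $I$ lowers $L_j=\sup_{x,u,\zeta}\norm{\nabla_jp(x\mid u\zeta)}$ by at most $\sqrt d\,DHh\lesssim\tau$. Together with \eqref{eq:memory}, this gives $|\widehat L_j-L_j|\le C_2^{K+1}\tau+b_{j,K}$ for a constant $C_2$. Summing over $j\le K$ and adding $T_K^L$, we obtain
\[
 \Bigl|\sum_{j=1}^K\widehat L_j-L\Bigr|\le KC_2^{K+1}\tau+B_K .
\]
It remains to divide by $\pi$ and to clip.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:continuous}]
By Kantorovich--Rubinstein duality \citep{Villani}, $W(P_u,P_v)$ is the supremum of $\int\phi\,\dd(P_u-P_v)$ over $1$-Lipschitz functions $\phi$, which we may take with $\int_E\phi\,\dd x=0$. For such $\phi$, the Poincar\'e inequality on the unit cube reads $\norm\phi_{L^2}\le\pi^{-1}\norm{\nabla\phi}_{L^2}\le\pi^{-1}$. Cauchy--Schwarz and \eqref{eq:densitylip} now give \eqref{eq:contract} with $\delta_j=L_j/\pi$.

Apply Theorem~\ref{thm:continuous} with $\eta=n^{-q}$. For some $c>0$ and all large $n$,
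\[
 C^{K_n+1}=e^{O((\log n)^{1/3})},\qquad h_n\le e^{-c(\log n)^{2/3}},\qquad
 h_n^{-(D+1)}\le(n+e)^{1/4}.
\]
So the first term of the bound tends to zero. For each $j$, $\omega_{j,K}\to0$ as $K\to\infty$, because $\nabla_jp$ is uniformly continuous on the compact space $E\times\past$. Since $\omega_{j,K}\le2L_j$, dominated convergence gives $\sum_{j\le K}\omega_{j,K}\to0$. With $KT_K^L\to0$, this shows that $B_{K_n}\to0$, and \eqref{eq:accuracy} follows.
\end{proof}

\end{document}
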